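# A SHORT PROOF OF FASTER APPROXIMATION OF PROBABILISTIC VALUES VIA PADDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic values are widely used in data valuation, but their definition involves exponentially many utility evaluations. Li and Yu (2024a) proved that their estimator GELS and its variants approximate many of them with $O(n\log n)$ evaluations. These estimators divide by a random count, and the known analyses spend most of their effort controlling it. We give a proof that never estimates the count. Each missing observation is replaced by the threshold under test, after which one Hoeffding bound suffices. This recovers the full guarantee for all three estimators, with smaller constants, and a standard convexity argument then removes the factor $\log n$. The identity that relates the estimators to probabilistic values also gives the least square characterization of distributional values without any matrix, and shows that a sampling weight in its published statement needs a correction.

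## 1 INTRODUCTION

Probabilistic values (Weber 1988) score each player of a cooperative game by a weighted average of its marginal contributions. Examples are the Shapley value (Shapley 1953), the Banzhaf value (Banzhaf 1965) and the Beta Shapley values (Kwon and Zou 2022). In data valuation, the players are training points and the utility of a subset is the performance of a model fitted to it.

We label the data by $[n]=\{1,\dots,n\}$, write $s$ for the size of a set $S$, and abbreviate $S\cup\{i\}$ to $S\cup i$. Fix a utility function $U:2^{[n]}\to\mathbb R$ and weights $p_1,\dots,p_n\ge0$ with $\sum_{s=1}^n\binom{n-1}{s-1}p_s=1$. The probabilistic value of $i$ is

$$\phi_i=\sum_{S\subseteq[n]\setminus i}p_{s+1}\big(U(S\cup i)-U(S)\big).\tag{1}$$

An estimate $\hat{\mathbf x}$ is an $(\epsilon,\delta)$-approximation of $\mathbf x$ if $P(\|\hat{\mathbf x}-\mathbf x\|_2\ge\epsilon)\le\delta$.

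For the Banzhaf value, Wang and Jia (2023a, Theorem 4.9) obtained such an approximation from $O(\frac n{\epsilon^2}\log\frac n\delta)$ utility evaluations. Li and Yu (2024a), hereafter LY, extended this rate to many probabilistic values. Their main result, Proposition 4 there, bounds the cost of three estimators: GELS, GELS-R and GELS-Shapley. Other generic estimators followed (Li and Yu 2024b), and Li et al. (2026) reached $O(\frac n{\epsilon^2}\log\frac1\delta)$ through a vector concentration inequality for unbiased estimators. The last paper also observes that the existing analyses of biased estimators such as GELS pass through an unbiased counterpart and then pay for the difference.

In this paper we show that this detour is unnecessary. Our contributions are the following.

1. We prove LY's Proposition 4 in full, for the unmodified estimators, from two lemmas of a few lines each. The only concentration result used is Hoeffding's inequality. See Theorem 1, whose entire proof is Appendix A.
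2. We recover LY's rates for the usual semi-values, and replace $\log\frac n\delta$ by $\log\frac1\delta$. See Corollaries 1 and 2.
3. We deduce LY's other principal result, their Theorem 1 on distributional values, from the second lemma. Its printed sampling weights have to be corrected, as a three-point example shows. See Theorem 2 and Remark 3.

## 2 BACKGROUND

Hoeffding's inequality (Hoeffding 1963, Theorem 2) states that for i.i.d. variables $Y_1,\dots,Y_T\in[-u,u]$ and $x>0$,

$$P\Big(\frac1T\sum_{k=1}^TY_k\ge\mathbb E[Y_1]+x\Big)\le\exp\Big(-\frac{Tx^2}{2u^2}\Big).\tag{2}$$

The three estimators share one routine, which is Algorithm 1 of LY. It takes a function $F:2^{[N]}\to\mathbb R$ and weights $w_1,\dots,w_{N-1}\ge0$, not all zero; we set $w_0=w_N=0$. It draws $S_1,\dots,S_T\subseteq[N]$ independently from

$$P(S)=\frac{w_s}{Z},\qquad Z=\sum_s\binom Nsw_s.$$

By symmetry, $\gamma=P(i\in S)>0$ does not depend on $i$, and $\gamma Z=\sum_s\frac sN\binom Nsw_s$. Let $T_i$ be the number of samples containing $i$. The output and its target are

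$$\hat r_i=\frac1{T_i}\sum_{k:\,i\in S_k}F(S_k),\qquad r_i=\mathbb E[F(S)\mid i\in S]=\frac1{\gamma Z}\sum_{S\ni i}w_sF(S),\tag{3}$$

where $\hat r_i$ keeps its initial value $0$ if $T_i=0$. The estimators call this routine as follows.

- **GELS** uses $N=n+1$, $w_s=p_s$ and $F(S)=U(S\cap[n])$. It returns $\hat\phi_i=\gamma Z(\hat r_i-\hat r_{n+1})$. LY's factor $\tau(n)$ is $Z^2$ for these weights.

- **GELS-R** ($n\ge2$) uses $N=n$, $w_s=p_s+p_{s+1}$ and $F=U$. It returns $\hat{\mathbf r}$ as an estimate of $\mathbf r$, the ranking vector in LY's Eq. (14). LY's factor $\kappa(n)$ is $\gamma^{-2}$ for these weights. By Pascal's rule, the normalizer $Z$ of GELS-R satisfies
$$\sqrt{\tau(n)}=\sum_{s=1}^n\binom{n+1}sp_s=Z+p_1+p_n\ge Z.\tag{4}$$

- **GELS-Shapley** runs GELS-R with $p_s=\frac{(s-1)!(n-s)!}{n!}$. Then $\binom nsw_s=\frac1s+\frac1{n-s}$, so $Z=2H_{n-1}$ and $\gamma Z=H_{n-1}$, where $H_k=\sum_{s=1}^k\frac1s$. It returns $\gamma Z\hat{\mathbf r}$ plus the constant vector that makes the entries sum to $U([n])-U(\emptyset)$, which costs two further evaluations. The Shapley value has the same sum: it averages marginal contributions along all orderings of $[n]$, and these telescope.

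## 3 MAIN RESULTS

We first bound the error in one coordinate of $\hat{\mathbf r}$. We then relate $\mathbf r$ to the probabilistic value, which gives the convergence theorem. Distributional values come last.

### 3.1 WHEN A SAMPLE MISSES THE DATA POINT

A sample that misses $i$ contributes no observation to $\hat r_i$. To test whether $\hat r_i\ge c$, we let it contribute the number $c$. An average that is at least $c$ stays at least $c$ when copies of $c$ are appended, and the padded average has exactly $T$ i.i.d. terms.

**Lemma 1.** *If $\|F\|_\infty\le u$, then for every $i\in[N]$, $T\ge1$ and $t>0$,*
$$P(|\hat r_i-r_i|\ge t)\le2\exp\Big(-\frac{T\gamma^2t^2}{2u^2}\Big).$$

**Remark 1.** Turning a statement about a ratio into one about a sum is classical. It underlies the confidence sets of Fieller (1954) and the treatment of monotone estimating equations by Huber (1964). As we recall, an early version of Angelopoulos et al. (2021) handles a conditional risk in the same way. Our contribution is to observe that this device replaces the existing concentration argument for GELS.

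### 3.2 WHEN TWO DATA POINTS ARE COMPARED

In the difference $r_i-r_j$, every subset that contains both points cancels.

**Lemma 2.** *For every $F$ and all distinct $i,j\in[N]$,*
$$\gamma Z(r_i-r_j)=\sum_{S\subseteq[N]\setminus\{i,j\}}w_{s+1}\big(F(S\cup i)-F(S\cup j)\big).\tag{5}$$
*For GELS, $\gamma Z(r_i-r_{n+1})=\phi_i$. For GELS-R, $\gamma Z(r_i-r_j)=\phi_i-\phi_j$, so $\mathbf r$ and $\boldsymbol\phi$ rank the data identically.*

**Remark 2.** Pairwise differences are a familiar tool for least square values (Ruiz et al. 1998) and group testing (Jia et al. 2019). The null point $n+1$ is part of LY's algorithm, and Wang and Jia (2023b) used one for the Shapley value.

The two lemmas give LY's Proposition 4 with explicit constants.

**Theorem 1.** *Let $u,\epsilon>0$, $\delta\in(0,1)$ and $\|U\|_\infty\le u$. Put $L=\log\frac{2N}\delta$, where $N=n+1$ for GELS and $N=n$ otherwise. Then*

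1. *GELS-R is an $(\epsilon,\delta)$-approximation of $\mathbf r$ whenever $T\ge2u^2\kappa(n)\,nL/\epsilon^2$;*
2. *GELS is an $(\epsilon,\delta)$-approximation of $\boldsymbol\phi$ whenever $T\ge8u^2\tau(n)\,nL/\epsilon^2$;*
3. *GELS-Shapley is an $(\epsilon,\delta)$-approximation of the Shapley value whenever $T\ge2u^2\tau(n)\,nL/\epsilon^2$.*

*Thus $O(\frac{\kappa(n)n}{\epsilon^2}\log\frac n\delta)$ utility evaluations suffice in the first case, and $O(\frac{\tau(n)n}{\epsilon^2}\log\frac n\delta)$ in the other two.*

A semi-value has $p_s=\int_0^1x^{s-1}(1-x)^{n-s}\,\mathrm d\mu(x)$ for a probability measure $\mu$ on $[0,1]$ (Dubey et al. 1981). The next corollary gives the rates listed in LY's Remark 3.

**Corollary 1.** *For $n\ge2$ we have $1\le\kappa(n)\le\tau(n)$. For a semi-value, $\sqrt{\tau(n)}\le\int_0^1\frac{\mathrm d\mu(x)}{x(1-x)}$. If $\mu$ has a density bounded by $D$, then $\sqrt{\tau(n)}\le2DH_n$. For the Shapley value, $\kappa(n)=4$.*

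Both factors are therefore $\Theta(1)$ for the Banzhaf value and the Beta Shapley values with $\alpha,\beta>1$, and $O(\log^2n)$ when $\alpha,\beta\ge1$. Replacing a union bound by convexity goes beyond LY's statement.

**Corollary 2.** *Theorem 1 also holds with $L=2\log\frac3\delta$.*

So whenever $\tau(n)$ is bounded, GELS already has the rate that Li et al. (2026) proved for their estimators.

### 3.3 DISTRIBUTIONAL VALUES

Applying Eq. (5) to the residual of a regression gives the differences of its coefficients.

**Lemma 3.** *In the setting of Eq. (3), the function $\mathbf v\mapsto\mathbb E\big[(F(S)-\sum_{i\in S}v_i)^2\big]$ has a unique minimizer $\mathbf v^*\in\mathbb R^N$, and*
$$C\,(v_i^*-v_j^*)=\gamma Z(r_i-r_j),\qquad\text{where }C=\sum_{s=1}^{N-1}\binom{N-2}{s-1}w_s>0.$$

The weights of GELS have $C=1$, so $v_i^*-v_{n+1}^*=\phi_i$. This is LY's Proposition 3.

Now let $m\le n$ and let $\boldsymbol\omega\in\mathbb R^m$ be a probability vector. The empirical distributional value (Ghorbani et al. 2020; LY, Eq. (7)) of $i\in[n]$ is

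$$\varphi_i=\sum_{s=1}^m\omega_s\binom n{s-1}^{-1}\sum_{R\subseteq[n]:\,|R|=s-1}\big(U(R\cup i)-U(R)\big).\tag{6}$$

**Theorem 2.** *Draw $s\in[m]$ with probability $d_s\propto\omega_s/s$, and then draw $S$ uniformly among the $s$-subsets of $[n+1]$. The problem*
$$\operatorname*{arg\,min}_{\mathbf v\in\mathbb R^{n+1}}\ \mathbb E\Big[\Big(U(S\cap[n])-\sum_{i\in S}v_i\Big)^2\Big]$$
*has a unique solution $\mathbf v^*$. With $C=\sum_{s=1}^m\frac{n-s+1}n\omega_s$ and $r_i=\mathbb E[U(S\cap[n])\mid i\in S]$,*
$$C\,(v_i^*-v_{n+1}^*)=r_i-r_{n+1}=\varphi_i\qquad\text{for every }i\in[n].$$

**Remark 3.** LY's Theorem 1 is printed with $d_s\propto\frac{n-s+1}s\omega_s$. Its proof gives each $s$-subset the weight $d_s/\binom ns$, although $[n+1]$ has $\binom{n+1}s$ such subsets. The objective analyzed in that proof is proportional to ours, so Theorem 2 is the statement it establishes.

With the printed weights the claim fails. Take $n=3$, $\boldsymbol\omega=(\frac12,\frac12)$ and $U(S)=\mathbb 1_{S\ne\emptyset}$, so that $\varphi_i=\frac12$ and $C=\frac56$. The printed $\mathbf d=(\frac34,\frac14)$ weights a singleton and a pair in the ratio $9:2$. The minimizer is then $\mathbf v^*=\frac1{91}(71,71,71,8)$, which gives $C(v_i^*-v_4^*)=\frac{15}{26}\ne\frac12$.

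LY's side note also has $\mathbb E[\hat r_i]$ in place of $r_i$. Since $\hat r_i=0$ when $T_i=0$, the exact relation is $\mathbb E[\hat r_i]=(1-(1-\gamma)^T)\,r_i$. Neither point affects their Proposition 4.

## 4 COMPARISON WITH EARLIER PROOFS

LY's proof, adapted from Wang and Jia (2023a), reaches a weaker form of Lemma 1 in six steps:

1. define an unbiased surrogate by replacing $T_i$ with $\gamma T$;
2. bound its distance to $\hat r_i$ in terms of $|T_i-\gamma T|$;
3. apply Hoeffding's inequality to $T_i$;
4. apply it again to the surrogate;
5. combine the two by conditioning on $|T_i-\gamma T|<\Delta$;
6. solve for the $\Delta$ that balances the exponents.

The conditioning also imposes a lower bound on $T$, which is carried through all three cases. To identify the target of GELS, that proof extends $\mathbf p$ to a possibly signed weight vector for $n+1$ players. Here the target is read off from Eq. (5).

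The other arguments we know for such averages also have two probabilistic parts. Kolpaczki et al. (2023, Theorem 4) control the count and then the average given the count. General ratio inequalities (e.g., Dau and Chopin 2022, Proposition 11) take tail bounds for both numerator and denominator as input. Liu et al. (2026) use a linear term and a separate remainder estimate.

Our proof has one probabilistic part, and all it uses about the count is $T_i\ge0$. There is no approximation error to bound, no parameter to balance and no side condition on $T$. The leading constants also fall from LY's $\frac92,18,\frac92$ to $2,8,2$.

## 5 CONCLUSION

The convergence of GELS and its variants rests on two facts. Padding an average with copies of a threshold cannot move it to the other side of that threshold, and subsets containing both of two data points cancel when the points are compared. The second fact also gives the least square characterizations. Lemma 1 uses nothing about the event $i\in S$ except its probability, so it applies equally to other estimators built from empirical conditional means.

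## A PROOFS FOR CONVERGENCE

**Proof of Lemma 1.** Let $c=r_i+t$. Both $r_i$ and $\hat r_i$ lie in $[-u,u]$, so the event $\hat r_i\ge c$ is empty unless $c\in[-u,u]$. In that case define

$$Y_k=\begin{cases}F(S_k),&i\in S_k,\\ c,&i\notin S_k.\end{cases}$$

These variables are i.i.d. in $[-u,u]$, with mean $\gamma r_i+(1-\gamma)c=c-\gamma t$. Moreover $\sum_k(Y_k-c)=T_i(\hat r_i-c)$, also when $T_i=0$. Hence, by Eq. (2),

$$P(\hat r_i\ge c)\le P\Big(\frac1T\sum_kY_k\ge c\Big)\le\exp\Big(-\frac{T\gamma^2t^2}{2u^2}\Big).$$

Replacing $F$ by $-F$ gives the lower tail. ∎

**Proof of Lemma 2.** By Eq. (3),

$$\gamma Z(r_i-r_j)=\sum_{S\subseteq[N]}w_s\,(\mathbb 1_{i\in S}-\mathbb 1_{j\in S})\,F(S).\tag{7}$$

Only sets containing exactly one of $i,j$ contribute, which is Eq. (5). For GELS with $j=n+1$, the right side of Eq. (5) is the definition (1) of $\phi_i$.

For GELS-R, the coefficient of $U(S)$ in $\phi_i$ is $p_s$ if $i\in S$ and $-p_{s+1}$ otherwise. Its coefficient in $\phi_i-\phi_j$ is therefore $w_s(\mathbb 1_{i\in S}-\mathbb 1_{j\in S})$, as in Eq. (7). ∎

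**Proof of Theorem 1.** Put $\boldsymbol\xi=\hat{\mathbf r}-\mathbf r$ and $t=\frac u\gamma\sqrt{2L/T}$. By Lemma 1 and a union bound, with probability at least $1-2Ne^{-L}=1-\delta$ we have $|\xi_i|<t$ for every $i\in[N]$. Assume this event.

1. For GELS-R, $\|\boldsymbol\xi\|_2<\sqrt n\,t=u\sqrt{2\kappa(n)nL/T}$.

2. For GELS, Lemma 2 gives $\hat\phi_i-\phi_i=\gamma Z(\xi_i-\xi_{n+1})$. Hence
$$\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2<2\gamma Z\sqrt n\,t=u\sqrt{8\tau(n)nL/T}.$$

3. For GELS-Shapley, $\hat{\boldsymbol\phi}-\gamma Z\hat{\mathbf r}$ is a constant vector by definition, and $\boldsymbol\phi-\gamma Z\mathbf r$ is one by Lemma 2. The entries of $\hat{\boldsymbol\phi}-\boldsymbol\phi$ sum to zero, so this vector is $\gamma Z\boldsymbol\xi$ with its mean subtracted. Subtracting the mean does not increase the 2-norm, so by Eq. (4),
$$\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\le\gamma Z\|\boldsymbol\xi\|_2<\gamma Z\sqrt n\,t\le u\sqrt{2\tau(n)nL/T}.$$

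In each case the last expression is at most $\epsilon$ for the stated $T$. ∎

## B PROOFS FOR THE LEAST SQUARE REGRESSIONS

**Proof of Lemma 3.** A finite least square problem has a minimizer $\mathbf v^*$. Let $G(S)=F(S)-\sum_{i\in S}v_i^*$ be its residual. The partial derivatives vanish at $\mathbf v^*$, so $\mathbb E[G(S)\mid i\in S]=0$ for every $i$. Applying Eq. (5) to $G$ and then to $F$ gives, for $i\ne j$,

$$0=\sum_{S\subseteq[N]\setminus\{i,j\}}w_{s+1}\big(F(S\cup i)-F(S\cup j)-v_i^*+v_j^*\big)=\gamma Z(r_i-r_j)-C(v_i^*-v_j^*).$$

So any two minimizers differ by a constant vector. The objective is strictly convex in that direction, because sampled sets are non-empty. ∎

**Proof of Theorem 2.** Take $N=n+1$ and $F(S)=U(S\cap[n])$. Let $w_s=\omega_s/\binom n{s-1}$ for $s\in[m]$, and $w_s=0$ otherwise. Then $\binom{n+1}sw_s=(n+1)\omega_s/s$. Hence $P(S)=w_s/Z$ is the distribution in the theorem, and $\gamma Z=\sum_s\omega_s=1$.

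Sets containing $i$ contribute nothing to Eq. (6), so Eq. (5) with $j=n+1$ reads $r_i-r_{n+1}=\varphi_i$. Finally, $\binom{n-1}{s-1}w_s=\frac{n-s+1}n\omega_s$, so the constant $C$ is that of Lemma 3, which gives the remaining claims. ∎

## C PROOFS FOR THE ASYMPTOTIC RATES

**Proof of Corollary 1.** Apply the GELS-R case of Lemma 2 to $U(S)=\mathbb 1_{i\in S}$ and any $j\ne i$. Here $\phi_i=r_i=1$, $\phi_j=0$ and $r_j\ge0$, so $\gamma Z\ge1$. With Eq. (4), this gives $1\le\gamma^{-1}\le Z\le\sqrt{\tau(n)}$.

If $\int_0^1\frac{\mathrm d\mu(x)}{x(1-x)}$ is finite, then $\mu$ has no mass at $0$ or $1$, and the binomial theorem gives

$$\sqrt{\tau(n)}=\int_0^1\sum_{s=1}^n\binom{n+1}sx^s(1-x)^{n+1-s}\,\frac{\mathrm d\mu(x)}{x(1-x)}\le\int_0^1\frac{\mathrm d\mu(x)}{x(1-x)}.$$

The Shapley value corresponds to uniform $\mu$. For it, Section 2 gives $\gamma=\frac12$ for GELS-R, and Eq. (4) gives $\sqrt{\tau(n)}=2H_{n-1}+\frac2n=2H_n$. If $\mu$ has a density bounded by $D$, each $p_s$ is at most $D$ times the Shapley weight, so $\sqrt{\tau(n)}\le2DH_n$. ∎

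**Proof of Corollary 2.** We use the standard passage from sub-Gaussian tails to exponential moments of squares (see Vershynin 2018, Chapter 2). Keep $\boldsymbol\xi$ and $t$ from the proof of Theorem 1, now with $L=2\log\frac3\delta$. Put $a=T\gamma^2/(2u^2)$, so that $at^2=L$. By Lemma 1,

$$\mathbb E\big[e^{a\xi_i^2/2}\big]=1+\int_1^\infty P\big(e^{a\xi_i^2/2}>y\big)\,\mathrm dy\le1+\int_1^\infty\frac2{y^2}\,\mathrm dy=3.$$

By convexity of the exponential, every fixed convex combination $Q$ of the $\xi_i^2$ satisfies $\mathbb E[e^{aQ/2}]\le3$. Markov's inequality then gives $P(Q\ge t^2)\le3e^{-L/2}=\delta$.

For GELS-R and GELS-Shapley take $Q=\frac1n\sum_{i=1}^n\xi_i^2$, so that $Q<t^2$ means $\|\boldsymbol\xi\|_2<\sqrt n\,t$. For GELS take $Q=\frac1{2n}\sum_{i=1}^n\xi_i^2+\frac12\xi_{n+1}^2$, so that $Q<t^2$ implies $\sum_{i=1}^n(\xi_i-\xi_{n+1})^2\le4nQ<4nt^2$. These are the only bounds on $\boldsymbol\xi$ needed in the three cases of Theorem 1. ∎
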